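\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Exp}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Over-relaxed random projections for convex feasibility problems:\\
distribution-free convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

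\begin{document}
\maketitle

\begin{abstract}
The stochastic intersection problem asks for a point that lies in a random closed convex set with probability one. We study the plain random projection method for this problem, with a constant stepsize equal or close to $2$, assuming only that the sets contain a common ball. We prove that only polylogarithmically many of the first $k$ sampled sets are violated, and that the last iterate violates a fresh set with probability $\mathrm{polylog}(k)/k$. The bounds hold for every family of convex sets in $\R^n$, countable or not, and for every sampling distribution, without linear regularity. They depend only on $n$ and on the initial distance $\Lambda$ to the center of the ball, measured in radii. The power of the logarithm is of order $\min\{n,\Lambda^2\}$, and we show that this order is exact. Over-relaxation is indispensable: unless the stepsize is within $O(1/\Lambda)$ of $2$, the violation probability can remain at least $1/2$ forever. The upper bounds extend to subgradient projections, and to minibatches with a linear speedup.
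\end{abstract}

\section{Introduction}

Many problems in robust control, signal recovery and classification ask for a point satisfying a very large, often infinite, number of convex constraints. Projection methods suit such \emph{convex feasibility problems} because they handle one constraint at a time and store a single vector \cite{BB}. When the constraints can only be sampled, it is natural to judge a point by its \emph{violation probability}, that is, the probability that a fresh constraint rejects it \cite{CC}.

Necoara, Richt\'arik and Patrascu \cite{NRP} gave four equivalent stochastic formulations of the feasibility problem, all allowing uncountable families of sets. One of them, the stochastic intersection problem, asks for violation probability zero. For random projections with stepsize $\alpha\in(0,2)$ they proved a sublinear rate for the mean squared distance to a sampled set, and a linear rate under linear regularity; see also \cite{Ned}. This theory leaves two questions open. The first is what the method achieves on truly infinite families. Linear regularity fails for the simplest of them, and small distances do not imply a small violation probability. The second is why over-relaxation helps. With one projection per iteration, the bounds of \cite{NRP} are best at $\alpha=1$ and degenerate as $\alpha\to2$, although larger stepsizes are reported to work better in practice \cite[Section 6.4]{NRP}. Renegar and Zhou \cite{RZ} make a similar empirical remark. They bound the time needed to violate most constraints by at most a given tolerance, and their bounds diverge as the tolerance tends to zero.

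The case for large stepsizes goes back to Motzkin and Schoenberg \cite{MS}, who proved that reflections ($\alpha=2$) solve a finite system of linear inequalities with an interior solution in finitely many steps. Goffin \cite{Gof} extended this to an interval of stepsizes below $2$. For infinitely many halfspaces, reflections were analyzed in \cite{DKM} when the data are uniform on the sphere. The distribution-free guarantees known to us require a different method. The scenario approach \cite{CC} stores all $k$ samples and solves a convex program, reaching expected violation probability $n/(k+1)$. Methods of perceptron type \cite{Nov,Pol,KRZ,BBILS} add to every step an overshoot of prescribed length. With a well chosen overshoot their bounds are better than those below, but this length must be supplied or scheduled by the user, and the iterates are no longer Fej\'er monotone with respect to the feasible set. Our subject is the unmodified iteration. As far as we know, even the convergence of its violation probability to zero had not been established for general distributions.

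\medskip
\noindent\textit{Contributions}. We answer both questions when the sets have a common interior point.

\noindent $(i)$ For stepsizes close to $2$, and always for $\alpha=2$, the method moves only polylogarithmically many times in $k$ iterations. Its last iterate has expected violation probability $\mathrm{polylog}(k)/k$ (Theorem~\ref{th:main}). The bounds are uniform over all families of sets and all distributions.

\noindent $(ii)$ The same bounds hold for subgradient projections. Using the farthest of $N$ sampled sets divides the violation probability bound by $N$, however large $N$ is (Corollary~\ref{cor:batch}).

\noindent $(iii)$ If linear regularity does hold, with constant $\kappa$, an exact solution is reached after $\kappa\,\mathrm{polylog}(\kappa)$ iterations on average, of which only $\mathrm{polylog}(\kappa)$ move the iterate (Corollary~\ref{cor:exact}).

\noindent $(iv)$ The width of the stepsize interval and the power of the logarithm are both optimal up to absolute constant factors (Example~\ref{ex:wedge} and Theorem~\ref{th:lower}). In particular, result $(i)$ is false for $\alpha=1$.

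\medskip
\noindent\textit{Notations}. We use the Euclidean norm on $\R^n$, and write $\Pi_X$ and $\dist_X$ for the projection onto and the distance to a closed convex set $X$. A \emph{window} $[s,t)$ is the set of integers $u$ with $s\le u<t$, and $|W|$ is the number of elements of a window $W$.

\section{Problem formulation}

\subsection{The stochastic intersection problem}

Let $(\Omega,\Prob)$ be a probability space and let $\cX_S\subseteq\R^n$, $S\in\Omega$, be closed convex sets such that $\Pi_{\cX_S}(x)$ is measurable in $(x,S)$. Define
\[
V(x)=\Prob(x\notin\cX_S),\qquad \cY=\{x:\ V(x)=0\}.
\]
The stochastic intersection problem of \cite{NRP} is to find a point of $\cY$, and $V$ measures how far a point is from solving it. We are given a starting point $x^0$ and make one assumption.

\begin{assumption}\label{as:ball}
There are $\bar x\in\R^n$, $\delta>0$ and $\Lambda\ge1$ such that every $\cX_S$ contains the ball with center $\bar x$ and radius $\delta$, and $\norm{x^0-\bar x}\le\Lambda\delta$.
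\end{assumption}

\subsection{Discussion}

Linear regularity with respect to a nonempty closed convex set $\cX\subseteq\bigcap_S\cX_S$ means that
\begin{equation}\label{eq:linreg}
\dist_\cX^2(x)\le\kappa\,\Exp{\dist_{\cX_S}^2(x)}\qquad\forall x\in\R^n .
\end{equation}
The right side is at most $\kappa V(x)\dist^2_\cX(x)$. Hence \eqref{eq:linreg} implies $\cY=\cX$ and
\begin{equation}\label{eq:gap}
V(x)\ge1/\kappa\qquad\forall x\notin\cY .
\end{equation}
This already fails for a disc described by its tangent halfplanes with uniformly distributed normals, where $V$ is continuous. Assumption~\ref{as:ball}, in contrast, places no condition on $\Prob$. It covers the separation oracles, supporting halfspaces and normal cones of \cite[Section 5]{NRP} whenever the target set has nonempty interior.

No method that sees $k\ge2$ samples can guarantee a rate better than $1/k$. Indeed, let $\cX_S=\R^n$ with probability $1-1/k$, and otherwise let $\cX_S$ be a fixed one of the two halfspaces $\{x:\pm x_1\ge1\}$. With probability at least $1/4$ the halfspace is never seen. For one of the two choices the output therefore has expected violation probability at least $1/(8k)$.

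\section{Over-relaxed Stochastic Projection Algorithm}

We analyze the Stochastic Alternating Projection scheme of \cite{NRP} with a constant stepsize, now including the endpoint $\alpha=2$.

\begin{center}
\framebox{\parbox{10cm}{
\begin{center}\textbf{Algorithm SAP}\end{center}
Given $x^0\in\R^n$ and $\alpha\in(0,2]$, for $t=0,1,\dots$ do:
\begin{enumerate}
\item Sample $S_t\sim\Prob$, independently of the past.
\item Set $x^{t+1}=x^t+\alpha\big(\Pi_{\cX_{S_t}}(x^t)-x^t\big)$.
\end{enumerate}}}
\end{center}

We call $t$ a \emph{correction} if $x^t\notin\cX_{S_t}$, and denote by $M_k$ the number of corrections in $[0,k)$. Let $\cF_t$ be the $\sigma$-field generated by $S_0,\dots,S_{t-1}$. Throughout this section
\begin{equation}\label{eq:step}
2-\frac1{4\Lambda}\le\alpha\le2 .
\end{equation}
The choice $\alpha=2$ requires no knowledge of the problem.

\subsection{Interpretation}\label{sec:interp}

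Put $d_S=\dist_{\cX_S}$. Let $a_S(x)=(\Pi_{\cX_S}(x)-x)/d_S(x)$ for $x\notin\cX_S$, and $a_S(x)=0$ otherwise. Define the \emph{slack}
\[
\sigma_S(x,y)=\ip{a_S(x)}{y-x}-d_S(x).
\]
For $x\notin\cX_S$ this is the signed distance from $y$ to the hyperplane that supports $\cX_S$ at $\Pi_{\cX_S}(x)$ with normal $a_S(x)$. It is nonnegative for $y\in\cX_S$, in particular for $y=\bar x-\delta a_S(x)$. Consequently:
\begin{enumerate}
\item[(P1)] $d_S$ is nonnegative, $1$-Lipschitz, and vanishes exactly on $\cX_S$;
\item[(P2)] $\norm{a_S(x)}\le1$, $a_S$ vanishes on $\cX_S$, and $\sigma_S(x,y)\ge-d_S(y)$ for all $x,y$;
\item[(P3)] $\sigma_S(x,\bar x)\ge\delta$ for all $x\notin\cX_S$.
\end{enumerate}
With $a_t=a_{S_t}(x^t)$ and $d_t=d_{S_t}(x^t)$, the iteration reads
\begin{equation}\label{eq:iter}
x^{t+1}=x^t+\ell_ta_t,\qquad \ell_t=\alpha\,d_t/\norm{a_t}^2\quad(\ell_t=0\text{ if }d_t=0).
\end{equation}
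Our proofs use only (P1)--(P3), \eqref{eq:iter} and $\norm{x^0-\bar x}\le\Lambda\delta$. They therefore also cover \emph{subgradient projections}. There $\cX_S=\{x:f_S(x)\le0\}$, with $f_S$ convex and $1$-Lipschitz and $f_S(\bar x)\le-\delta$. One takes $d_S=\max\{f_S,0\}$ and, outside $\cX_S$, a measurable selection $a_S(x)\in-\partial f_S(x)$. Properties (P2) and (P3) follow from the subgradient inequality.

Expanding the square in \eqref{eq:iter} gives, for every $y\in\R^n$,
\begin{equation}\label{eq:id}
\norm{x^t-y}^2-\norm{x^{t+1}-y}^2=2\ell_t\,\sigma_{S_t}(x^t,y)+\frac{2-\alpha}{\alpha}\norm{x^{t+1}-x^t}^2 .
\end{equation}
The usual analysis relies on the last term, which vanishes at $\alpha=2$. We start instead from the observation of \cite{MS} that a reflection preserves the distance to every point of its mirror. Thus the trajectory can close in on a point only through sets whose slack at that point is comparable to the remaining distance. We show that random sampling is unlikely to supply such sets at many successive scales. It follows that the trajectory must often pause. A pause certifies that most sets are nearly satisfied, and this forces later small displacements to make almost nonacute angles with the displacement since the pause. Repeating the argument on finer and finer windows produces a family of almost nonacute vectors, and such a family cannot be large.

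\subsection{Properties of the trajectory}

The results of this subsection hold for every sequence of samples. For $s\le t$ define
\[
L(s,t)=\sum_{u\in[s,t)}\ell_u,\qquad H(s,t)=\max_{u\in[s,t)}d_{S_u}(x^s),
\]
both zero if $s=t$. We call $L(s,t)$ the \emph{length} of the window $[s,t)$. Note that $\ell_t\ge d_t$ and $\ell_t\ge\norm{x^{t+1}-x^t}$. Part $(i)$ below is the classical length estimate for Fej\'er monotone sequences, see \cite{Mor,BB}.

\begin{lemma}\label{lem:basic}
For all $s\le t$:
\begin{enumerate}
\item[$(i)$] $\norm{x^t-\bar x}\le\Lambda\delta$, $\ L(s,t)\le\Lambda^2\delta/2$, and $\ \norm{x^t-x^s}\le L(s,t)\le\Lambda\norm{x^t-x^s}$;
\item[$(ii)$] $H(s,t)\le L(s,t)\le2\Lambda^2H(s,t)$;
\item[$(iii)$] if $L(s,t)>0$, then $\sigma_{S_u}(x^u,x^t)\ge L(s,t)/(4\Lambda^2)$ for some $u\in[s,t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ Summing \eqref{eq:id} with $y=\bar x$ and using (P3), we get
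\[
2\delta L(s,t)\le\norm{x^s-\bar x}^2-\norm{x^t-\bar x}^2 .
\]
So the distance to $\bar x$ never increases, and the right side is at most both $\Lambda^2\delta^2$ and $2\Lambda\delta\norm{x^t-x^s}$. The lower bound on $L(s,t)$ is the triangle inequality.

$(ii)$ By (P1), $d_{S_u}(x^s)\le d_u+L(s,u)\le L(s,u+1)$. Summing \eqref{eq:id} with $y=x^s$ and using (P2) gives $\norm{x^t-x^s}^2\le2L(s,t)H(s,t)$. Now apply $(i)$.

$(iii)$ Let $r=\max_{s\le u\le t}\norm{x^u-x^t}$, attained at $u=s'$. By $(i)$, $r\ge L(s,t)/\Lambda>0$ and $L(s',t)\le\Lambda r$. Also $\norm{x^{u+1}-x^u}^2\le2r\ell_u$ for $u\in[s',t)$. Let $\sigma$ be the largest of the slacks $\sigma_{S_u}(x^u,x^t)$, $u\in[s',t)$. Summing \eqref{eq:id} with $y=x^t$ and using \eqref{eq:step},
\[
r^2\le L(s',t)\Big(2\sigma+\frac{r}{2\Lambda}\Big)\le2\Lambda r\sigma+\frac{r^2}2 .
\]
The second inequality is valid because the first forces the bracket to be positive. Hence $\sigma\ge r/(4\Lambda)\ge L(s,t)/(4\Lambda^2)$.
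\end{proof}

We fix the constants
\begin{equation}\label{eq:const}
\theta=\frac1{32\Lambda^2},\qquad \eps=\frac1{8\Lambda^4},\qquad \nu=\min\{n,\lfloor2\Lambda^2\rfloor\}+2 .
\end{equation}

\begin{definition}
A window $[s,t)$ is \emph{anchored} at a time $u\le s$ if
\[
d_{S_v}(x^u)+L(s,t)\le\eps L(u,s)\qquad\forall v\in[s,t).
\]
\end{definition}

The next lemma shows that anchored windows cannot be nested deeply. Its last step is a perturbed form of the standard bound on systems of nonacute vectors \cite{Ran}.

\begin{lemma}\label{lem:depth}
Let $W_0\supseteq W_1\supseteq\dots\supseteq W_\nu$ be windows such that each $W_i$, $i\ge1$, is anchored at a time in $W_{i-1}$. Then $W_\nu$ contains no correction.
\end{lemma}

\begin{proof}
Suppose that it does. Write $W_i=[s_i,t_i)$, let $u_i\in W_{i-1}$ be its anchor, and put $L_i=L(u_i,s_i)$ and $w_i=x^{s_i}-x^{u_i}$. Since $\eps L_i\ge L(s_i,t_i)>0$, Lemma~\ref{lem:basic}$(i)$ gives $0<L_i/\Lambda\le\norm{w_i}\le L_i$. Let $e_i=w_i/\norm{w_i}$.

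For $t\in W_i$, property (P2) with $y=x^{u_i}$ gives $\ip{a_t}{x^t-x^{u_i}}\le d_{S_t}(x^{u_i})$. Hence
\[
\ip{a_t}{w_i}\le d_{S_t}(x^{u_i})+\norm{x^t-x^{s_i}}\le\eps L_i .
\]
If $j>i$, then $w_j=\sum_{t\in[u_j,s_j)}\ell_ta_t$ and $[u_j,s_j)\subseteq W_i$. So $\ip{w_j}{w_i}\le\eps L_iL_j$, and
\begin{equation}\label{eq:obtuse}
\ip{e_i}{e_j}\le\eps\Lambda^2=\frac1{8\Lambda^2}\qquad(i\ne j).
\end{equation}

For $t\in W_1$ we have $\norm{x^t-x^{s_1}}\le\eps L_1\le\eps\Lambda^2\delta/2\le\delta/16$. By (P3), every correction $t\in W_1$ satisfies $\ip{a_t}{\bar x-x^{s_1}}\ge15\delta/16$. Therefore $\ip{e_i}{\bar x-x^{s_1}}\ge15\delta/16$ for $i\ge2$. As $\norm{\bar x-x^{s_1}}\le\Lambda\delta$ and $(15/16)^2\ge7/8$,
\begin{equation}\label{eq:margin}
\Big\lVert\sum_{i\ge2}c_ie_i\Big\rVert^2\ge\frac7{8\Lambda^2}\Big(\sum_{i\ge2}c_i\Big)^2\qquad\text{whenever all }c_i\ge0 .
\end{equation}

Let $m=\nu-1$. Taking all $c_i=1$ and using \eqref{eq:obtuse} gives $7m^2/(8\Lambda^2)\le m+m^2/(8\Lambda^2)$, so $m\le2\Lambda^2$. Moreover $e_2,\dots,e_\nu$ are linearly independent. Otherwise $\sum_{i\in I}c_ie_i=\sum_{j\in I'}c_je_j$ with positive coefficients and disjoint sets $I,I'$, not both empty. By \eqref{eq:margin} both are nonempty, and the squared norm of the common vector is at least $\frac7{8\Lambda^2}(\sum_Ic_i)(\sum_{I'}c_j)$. By \eqref{eq:obtuse} it is at most one seventh of this number, which is impossible. Thus $\nu-1\le\min\{n,2\Lambda^2\}$, contradicting \eqref{eq:const}.
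\end{proof}

\subsection{Properties of the samples}

We now use randomness. Fix a horizon $k\ge3$ and put $\lambda=\ln k$. Say that $t\ge s$ is an \emph{$s$-jump} if $d_t>0$ and $d_t\ge\theta L(s,t)$.

\begin{lemma}\label{lem:jumps}
For every $s$, the conditional expectation, given $\cF_s$, of the number of $s$-jumps in $[s,s+k)$ is at most $\lambda/(2\theta^2)$.
\end{lemma}

\begin{proof}
Given $\cF_s$, the numbers $d_{S_t}(x^s)$, $t\ge s$, are i.i.d., and the $i$th exceeds all its predecessors with probability at most $1/i$. So their running maximum $H(s,t+1)$, $t\in[s,s+k)$, takes at most $1+\ln k\le2\lambda$ distinct values on average.

By Lemma~\ref{lem:basic}$(ii)$, while this maximum equals $h$ we have $h\le L(s,t+1)\le2\Lambda^2h$. If $h=0$ there is no jump. At a jump, $L(s,t+1)\ge(1+\theta)L(s,t)$. Hence each value $h>0$ accounts for at most $1+\ln(2\Lambda^2)/\ln(1+\theta)\le1/(4\theta^2)$ jumps.
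\end{proof}

\begin{lemma}\label{lem:ranks}
With probability at least $1-k^{-3}$, for all integers $u\ge0$, $\tau\ge1$ and $T$ with $u+\tau\le T\le k$,
\[
\#\{t\in[u,T):\ d_{S_t}(x^u)>L(u,u+\tau)\}\le6\lambda(T-u)/\tau .
\]
\end{lemma}

\begin{proof}
Fix $u,\tau,T$ and condition on $\cF_u$. Rank the i.i.d.\ numbers $d_{S_t}(x^u)$, $t\in[u,T)$, breaking ties at random. The ranking is a uniform permutation. By Lemma~\ref{lem:basic}$(ii)$, the first $\tau$ numbers are at most $L(u,u+\tau)$. So if the count is at least $h=\lceil6\lambda(T-u)/\tau\rceil$, the $h$ highest ranks all avoid the first $\tau$ positions. This has probability at most $(1-\tau/(T-u))^h\le k^{-6}$. There are at most $k^3$ triples.
\end{proof}

Let $Q$ be a $\theta$-net of the unit ball of $\R^n$, contained in that ball, with $|Q|\le(3/\theta)^n$. Put
\[
\eta=\frac{\theta^2}{16|Q|\lambda},\qquad J=\left\lceil\frac{128\,|Q|^2\lambda^2}{\theta^3}\right\rceil .
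\]

\begin{definition}
Let $s\ge0$ and $\tau\ge1$ be integers, and let $s_j=s+j\tau$, with $s_J\le k$. The trajectory \emph{collapses} on $(s,\tau)$ if
\[
L(s_{j+1},s_J)<\theta L(s_j,s_J)\qquad\text{for all }0\le j<J .
\]
\end{definition}

The following lemma is the main step. Its difficulty is that the point toward which the trajectory collapses, and the scales through which it passes, depend on future samples.

\begin{lemma}\label{lem:collapse}
With probability at least $1-k^{-3}$, the trajectory collapses on no pair $(s,\tau)$.
\end{lemma}

\begin{proof}
There are at most $k^2$ pairs and $2^{-J}\le k^{-5}$. So it suffices to show that collapse on a fixed pair has probability at most $2^{-J}$. For $x\in\R^n$, $q\in Q$ and $r\in\{2^i:i\in\mathbb Z\}$, define the subsets of $\Omega$
\[
\cD(x,q,r)=\big\{S:\ d_S(x)\le r\big(\ip{a_S(x)}{q}-3\theta\big)\big\},\qquad
\cE(x,r)=\{S:\ d_S(x)\ge\theta r\}.
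\]
Every $S\in\cD(x,q,r)$ satisfies $\ip{a_S(x)}q\ge3\theta$, so $\cD(x,q,r)$ increases with $r$. Call the triple $(x,q,r)$ \emph{rare} if
\[
\Prob(\cD(x,q,r))\le\eta\big(\Prob(\cE(x,r))+1/k\big).
\]

\emph{Step 1: samples from rare triples are infrequent.} For $t\in[s_j,s_{j+1})$, let $\cU_t$ be the union of the sets $\cD(x^t,q,r)$ over all rare triples $(x^t,q,r)$ with $r\ge L(s_j,t)$. This set is determined by $\cF_t$. Let $\pi_t$ be the conditional probability, given $\cF_t$, that $t$ is an $s_j$-jump. For each $r$ in the union, $\Prob(\cE(x^t,r))\le\pi_t$. For fixed $q$ the sets in the union are nested. Therefore
\[
\Prob(\cU_t)\le|Q|\,\eta\,(\pi_t+1/k).
\]
Let $A_j\in\cF_{s_{j+1}}$ be the event that $S_t\in\cU_t$ for some $t\in[s_j,s_{j+1})$. By Lemma~\ref{lem:jumps},
\[
\Prob(A_j\mid\cF_{s_j})\le|Q|\,\eta\Big(\frac\lambda{2\theta^2}+1\Big)\le\frac1{16}.
\]
A union bound over sets of indices shows that at least $J/2$ of the events $A_0,\dots,A_{J-1}$ occur with probability at most $2^J16^{-J/2}=2^{-J}$. It remains to prove that collapse forces at least $J/2$ of them to occur. This part of the argument is deterministic.

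\emph{Step 2: one triple for each scale.} Assume collapse, and let $y=x^{s_J}$. For $j<J$, let $r_j$ be the least power of two with $r_j\ge L(s_j,s_J)$; this length is positive. Lemma~\ref{lem:basic}$(iii)$ gives $t_j\in[s_j,s_J)$ such that, with $z_j=x^{t_j}$,
\begin{equation}\label{eq:slack}
\sigma_{S_{t_j}}(z_j,y)\ge\frac{r_j}{8\Lambda^2}=4\theta r_j .
\end{equation}
In particular $\norm{y-z_j}\ge4\theta r_j>L(s_{j+1},s_J)$, so $t_j<s_{j+1}$. Since $\norm{y-z_j}\le r_j$, we can choose $q_j\in Q$ with $\norm{y-z_j-r_jq_j}\le\theta r_j$. Write $\cD_j=\cD(z_j,q_j,r_j)$ and $\cE_j=\cE(z_j,r_j)$. By \eqref{eq:slack}, $S_{t_j}\in\cD_j$. As $r_j\ge L(s_j,t_j)$, the event $A_j$ occurs whenever $(z_j,q_j,r_j)$ is rare.

\emph{Step 3: comparison of scales.} Fix $q\in Q$ and let $I=\{j:q_j=q\}$. Take $i<j$ in $I$ and $S\in\cD_j$. For each index $l$ put $c_l=\ip{a_S(z_l)}q$, so that $c_j\ge3\theta$. Since $\norm{y-z_j}\le L(s_{i+1},s_J)\le\theta r_i$, we have $\norm{z_j-z_i-r_iq}\le2\theta r_i$. By (P2),
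\[
d_S(z_i)\ge\ip{a_S(z_j)}{z_j-z_i}\ge r_i(c_j-2\theta)\ge\theta r_i .
\]
Thus $\cD_j\subseteq\cE_i$. If $S$ belongs to $\cD_i$ as well, then $d_S(z_i)\le r_i(c_i-3\theta)$, and hence $c_i\ge c_j+\theta$. These numbers lie in $[3\theta,1]$, so each $S$ belongs to at most $1/\theta$ of the sets $\cD_j$, $j\in I$. We conclude that
\begin{equation}\label{eq:mass}
\theta\sum_{j\in I}\Prob(\cD_j)\le1,\qquad
\theta\sum_{j\in I,\ j>i}\Prob(\cD_j)\le\Prob(\cE_i)\quad\forall i\in I .
\end{equation}

\emph{Step 4: most triples are rare.} Let $\mu_i=1/k+\theta\sum_{j\in I,\,j\ge i}\Prob(\cD_j)$ for $0\le i\le J$. This sequence is nonincreasing, and $\mu_0/\mu_J\le k+1$ by \eqref{eq:mass}. If $i\in I$ and $(z_i,q,r_i)$ is not rare, then \eqref{eq:mass} gives $\Prob(\cD_i)>\eta\mu_{i+1}$, that is, $\mu_i>(1+\theta\eta)\mu_{i+1}$. Summing over $q\in Q$, the number of indices whose triple is not rare is at most
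\[
|Q|\,\frac{\ln(k+1)}{\ln(1+\theta\eta)}\le\frac{4|Q|\lambda}{\theta\eta}\le\frac J2 .
\]
By Step 2, at least $J/2$ of the events $A_j$ occur.
\end{proof}

\subsection{Convergence analysis}

We first combine the last two lemmas to split an arbitrary window into few anchored ones.

\begin{lemma}\label{lem:split}
There is a constant $C=C(n,\Lambda)$, with $1\le C\le(2\Lambda)^{cn}$ for an absolute constant $c$, having the following property. If the conclusions of Lemmas~\ref{lem:ranks} and~\ref{lem:collapse} hold, then every window $W\subseteq[0,k)$ can be partitioned into at most $C\lambda^4$ pieces, each of which is a single time or a window anchored at a time in $W$.
\end{lemma}

\begin{proof}
Let $K=\lceil2/(\eps\theta)\rceil$ and $W=[s,T)$. If $|W|<4JK$, use single times. Otherwise put
\[
\tau=\Big\lfloor\frac{|W|}{2JK}\Big\rfloor\ge\frac{|W|}{4JK},\qquad s_j=s+jK\tau,\qquad b=s_J\le s+\frac{|W|}2 .
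\]
We find one anchor in $[s,b)$ and use it to partition $[b,T)$.

The trajectory does not collapse on $(s,K\tau)$, so $\theta L(s_j,b)\le L(s_{j+1},b)$ for some $j<J$. Divide $[s_j,s_{j+1})$ into $K$ windows of $\tau$ times each, and let $[u,u+\tau)$ be one of least length. Then
\begin{equation}\label{eq:pause}
h:=L(u,u+\tau)\le\frac{L(s_j,b)}K\le\frac{L(s_{j+1},b)}{\theta K}\le\frac\eps2L(u,b).
\end{equation}
By Lemma~\ref{lem:ranks}, at most $24JK\lambda$ times $t\in[b,T)$ have $d_{S_t}(x^u)>h$. Make each of them a piece. The rest of $[b,T)$ consists of at most $24JK\lambda+1$ windows.

Let $[v,v')$ be one of these windows, and put $A=L(u,v)$. Then $h\le\eps A/2$ by \eqref{eq:pause}. Both inequalities of Lemma~\ref{lem:basic}$(ii)$ now give
\[
L(v,v')\le L(u,v')\le2\Lambda^2\max\{H(u,v),h\}\le2\Lambda^2A .
\]
Cut $[v,v')$ from left to right, taking in turn a maximal window of length at most $\eps A/2$, possibly empty, and a single time. Each completed pair has length greater than $\eps A/2$, so there are at most $8\Lambda^2/\eps+1$ pieces. (If $A=0$, there is only one.) Each window $[v_1,v_2)$ so obtained is anchored at $u$, since for $t\in[v_1,v_2)$
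\[
d_{S_t}(x^u)+L(v_1,v_2)\le h+\eps A/2\le\eps A\le\eps L(u,v_1).
\]

Thus $[b,T)$ has been partitioned into $O(JK\lambda\Lambda^2/\eps)$ pieces. We repeat the construction on $[s,b)$, which has at most $|W|/2$ elements. It stops after at most $\log_2k$ repetitions, with $O(JK\lambda^2\Lambda^2/\eps)$ pieces in all. The values of $J$, $K$ and $\eps$ give the stated bound.
\end{proof}

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:ball} hold, and let $\{x^t\}$ be generated by \textbf{SAP}, or by any iteration \eqref{eq:iter} satisfying \textup{(P1)--(P3)}, with $2-1/(4\Lambda)\le\alpha\le2$. With $C=C(n,\Lambda)$ from Lemma~\ref{lem:split}, define
\[
B_k=(C\ln^4k)^{\nu},\qquad \nu=\min\{n,\lfloor2\Lambda^2\rfloor\}+2 .
\]
Then, for every family of sets, every distribution $\Prob$ and every $k\ge3$:
\begin{enumerate}
\item[$(i)$] The number of corrections satisfies $\Prob(M_k>B_k)\le k^{-2}$. In particular $\Exp{M_k}\le B_k+1$, and almost surely $M_k\le B_k$ for all large $k$.
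\item[$(ii)$] The last iterate satisfies
\[
\Exp{V(x^{k-1})}\le\frac{2B_k^2}{k}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
$(i)$ The conclusions of Lemmas~\ref{lem:ranks} and~\ref{lem:collapse} both hold with probability at least $1-2k^{-3}\ge1-k^{-2}$. On this event, partition $[0,k)$ by Lemma~\ref{lem:split}. Keep the single times, partition every anchored window again, and continue for $\nu$ rounds in all. The result has at most $(C\lambda^4)^\nu=B_k$ pieces. By Lemma~\ref{lem:depth}, the anchored windows of the last round contain no correction. All other pieces are single times, so $M_k\le B_k$. The remaining claims follow from $M_k\le k$ and the Borel--Cantelli lemma.

$(ii)$ Let $y^0=x^0,y^1,\dots$ be the points reached by successive corrections. Let $G_i$ be the number of iterations spent at $y^{i-1}$, including the one that leaves it. If $V(y^{i-1})=0$, put $y^i=y^{i-1}$ and $G_i=\infty$. In an i.i.d.\ sequence, the waiting time for the first sample in a given subset of $\Omega$ is independent of the value of that sample. Hence, conditionally on the sequence $(y^i)$, the $G_i$ are independent and geometric, with parameters $V(y^{i-1})$.

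The probabilities of a geometric variable $G$ are nonincreasing, so $g\,\Prob(G=g)\le1$ for every integer $g\ge1$. Put $T_j=G_1+\dots+G_j$. Conditioning in the $i$th term below on the sequence of points and on all waiting times other than $G_i$, we obtain
\[
k\,\Prob(T_j=k)=\sum_{i=1}^j\Exp{G_i\mathbf 1_{\{T_j=k\}}}\le j .
\]
Now $\Exp{V(x^{k-1})}$ is the probability that $k-1$ is a correction. In that case $T_j=k$ for $j=M_k$. Therefore
\[
\Exp{V(x^{k-1})}\le\Prob(M_k>B_k)+\sum_{1\le j\le B_k}\frac jk\le\frac1{k^2}+\frac{B_k^2}k\le\frac{2B_k^2}k. \qedhere
\]
\end{proof}

Thus random reflections attain the best possible dependence on $k$, up to logarithmic factors, without any parameter. We now give two consequences, under the assumptions of Theorem~\ref{th:main}.

\subsection{Minibatch algorithm: $N\ge1$}

Suppose that each iteration draws $N$ independent sets, projects onto them in parallel, and takes the over-relaxed step toward the farthest one. This is the selection rule of \cite{RZ}. In \cite{NRP} the projections are averaged instead, and the resulting bounds saturate as $N$ grows. Here there is no saturation.

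\begin{corollary}\label{cor:batch}
Let $\beta\in(0,1)$ and let $k\ge3$ satisfy $k\ge4B_k^2/\beta$. For every $N\ge1$, with probability at least $1-\beta$,
\[
V(x^{k-1})\le\frac{4B_k^2}{\beta Nk}.
\]
\end{corollary}

\begin{proof}
Regard a batch $(S^1,\dots,S^N)$ as one sample, with the set $\bigcap_i\cX_{S^i}$, the function $\max_id_{S^i}$, and the direction $a_{S^i}(x)$ of the first maximizing index. Properties (P1)--(P3) hold with the same $\bar x$ and $\delta$. A batch is violated with probability $1-(1-V)^N\ge\frac12\min\{NV,1\}$. Theorem~\ref{th:main}$(ii)$ gives $\Exp{\min\{NV(x^{k-1}),1\}}\le4B_k^2/k$, and Markov's inequality completes the proof.
\end{proof}

\subsection{Regular families}

We return to $N=1$. By \eqref{eq:gap}, the hypothesis of the next result holds with $p=1/\kappa$ under linear regularity, even if $\Omega$ is uncountable. For a finite family it holds with $p$ equal to the least positive sampling probability.

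\begin{corollary}\label{cor:exact}
Assume that $V(x)\ge p$ for all $x\notin\cY$, where $p\in(0,1]$. Let $T$ be the first time at which $x^T\in\cY$. There is a constant $C'=C'(n,\Lambda)$ such that
\[
\Exp T\le\frac{C'}p\ln^{4\nu}\frac3p,\qquad \Exp{M_T}\le C'\ln^{4\nu}\frac3p .
\]
\end{corollary}

\begin{proof}
Let $k\ge3$ be the least integer with $pk\ge2(B_k+1)$. Then $k=O(p^{-1}\ln^{4\nu}(3/p))$ and $B_k=O(\ln^{4\nu}(3/p))$, with constants depending on $n$ and $\Lambda$. We have
\[
pk\,\Prob(T\ge k)\le\sum_{t<k}\Exp{V(x^t)}=\Exp{M_k}\le B_k+1,
\]
so $\Prob(T\ge k)\le1/2$. By Lemma~\ref{lem:basic}$(i)$, the same bounds hold conditionally when the method is restarted from any iterate. Hence on average at most two blocks of $k$ iterations begin outside $\cY$. This gives $\Exp T\le2k$ and $\Exp{M_T}\le2(B_k+1)$.
\end{proof}

\section{Examples: sharpness of the rates}

\subsection{Smaller stepsizes}

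A thin wedge is the classical obstacle to finite termination, cf.\ \cite{Gof}. It shows that the interval \eqref{eq:step} cannot be made $16$ times wider.

\begin{example}\label{ex:wedge}
Let $0<\alpha\le2-4/\Lambda$, so that $\Lambda>2$ and $(2-\alpha)/\alpha>2/\Lambda$. Choose $\vartheta\in(0,\pi/4)$ with $\sin\vartheta>1/\Lambda$ and $\sin2\vartheta\le(2-\alpha)/\alpha$. Sample with equal probabilities the halfplanes $\{x:\ip{g_i}x\ge0\}$, where $g_{1,2}=(\sin\vartheta,\pm\cos\vartheta)$. Assumption~\ref{as:ball} holds with $\bar x=(1,0)$ and $\delta=\sin\vartheta$ for all $x^0$ near the origin.

Use the coordinates $\rho_i=-\ip{g_i}x$ and put $c=\cos2\vartheta>0$. A correction by the first set maps
\[
(\rho_1,\rho_2)\mapsto\big((1-\alpha)\rho_1,\ \rho_2+\alpha c\rho_1\big),
\]
and the second set acts symmetrically. If $\alpha<1$, positive coordinates remain positive. If $\alpha\ge1$, the equation $\mu^2-\alpha c\mu+\alpha-1=0$ has discriminant $(2-\alpha)^2-\alpha^2\sin^22\vartheta\ge0$, and hence a root $\mu>0$. The point $(\mu,1-\alpha)$ violates only the first set, which maps it to $\mu\,(1-\alpha,\mu)$, and so on by symmetry. In both cases there are starting points arbitrarily near the origin with $V(x^k)\ge1/2$ for all $k$. \qed
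\end{example}

This family is linearly regular, so by \cite{NRP} its expected squared distances converge to zero linearly. The advantage of over-relaxation described by Theorem~\ref{th:main} is therefore not visible in such distance bounds.

\subsection{The power of the logarithm}

\begin{theorem}\label{th:lower}
Let $m\ge1$ be an integer with $m\le n$ and $m<\Lambda^2$. Let $\alpha\in[1,2]$ and $k\ge16^m$. There is a distribution on finitely many halfspaces and the set $\R^n$, satisfying Assumption~\ref{as:ball} with $x^0=0$, for which \textbf{SAP} has
\[
\Exp{M_k}\ge\frac12\Big(\frac{\log_2k}{4m}\Big)^m .
\]
\end{theorem}

\begin{proof}
Let $R=\lfloor(\log_2k)/m\rfloor-1\ge(\log_2k)/(2m)$, and define $b_1=4$ and $b_{i+1}=2b_i^R$. Only the first $m$ coordinates are used, and $x_{m+1}$ stands for the constant $1$. For a small $\zeta>0$, $1\le i\le m$ and $1\le j\le R$, sample
\[
\cX_{ij}=\{x:\ x_i\ge\zeta\,b_i^j\,x_{i+1}\}\quad\text{with probability }2^{-(i-1)R-j}.
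\]
We call $i$ the \emph{level} and $j$ the \emph{index} of this set. The remaining probability $2^{-mR}$ goes to $\R^n$, which has level $m+1$. As $\zeta\to0$, all sets contain a ball of radius tending to $1$ around the point whose first $m$ coordinates are $1$ and whose other coordinates are $0$. Since $\sqrt m<\Lambda$, Assumption~\ref{as:ball} holds for small $\zeta$.

Use the coordinates $\xi_i=x_i/\zeta^{m+1-i}$, so that $\xi_{m+1}=1$. A step with $\cX_{ij}$ adds $\alpha(1+O(\zeta^2))v$ to $\xi_i$, where $v=\max\{b_i^j\xi_{i+1}-\xi_i,0\}$, and changes $\xi_{i+1}$ by $O(\zeta^2)v$. As $\zeta\to0$ it converges, locally uniformly, to the continuous map
\begin{equation}\label{eq:limit}
\xi_i\leftarrow\xi_i+\alpha\max\{b_i^j\xi_{i+1}-\xi_i,\,0\}.
\end{equation}
There are finitely many sequences of $k$ samples, and corrections are defined by strict inequalities. So for small $\zeta$, every correction of \eqref{eq:limit} in $[0,k)$ is a correction of \textbf{SAP}. It suffices to study \eqref{eq:limit}. There the coordinates are nonnegative and nondecreasing, and a correction by $\cX_{ij}$ leaves $\xi_i$ between $b_i^j\xi_{i+1}$ and $2b_i^j\xi_{i+1}$. In particular $\xi_i\le b_{i+1}\xi_{i+1}$ at all times.

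We define \emph{stretches} recursively. A stretch of level $i$ lasts until the next sample of level greater than $i$. Its \emph{records} are its samples of level $i$ whose index exceeds that of all its earlier samples of level $i$. One stretch of level $m$ starts at time $0$. Immediately after each record of level $i\ge2$, a stretch of level $i-1$ starts. Stretches of the same level are disjoint.

We claim that each stretch of level $i$ starts with $\xi_{i+1}>0$ and $\xi_i\le2\xi_{i+1}$. This is true for $i=m$. During such a stretch $\xi_{i+1}$ is constant, so a record of index $j$ finds $\xi_i\le2b_i^{j-1}\xi_{i+1}<b_i^j\xi_{i+1}$. It is thus a correction, and it produces a positive value $\xi_i'\ge b_i\xi_i/2$. If $i\ge2$, then $\xi_{i-1}\le b_i\xi_i\le2\xi_i'$. This proves the claim by induction, and shows that all records are corrections.

Each $\cX_{ij}$ has the same probability as all lexicographically later sets together. So in any stretch each index occurs as a record with probability $1/2$. Stretches start at stopping times. Hence the total number $Z\le R^m$ of records of level $1$ has mean $(R/2)^m$. All of them precede the first sample of level $m+1$. Since $k2^{-mR}\ge2^m\ge m+1$, that sample is missing from $[0,k)$ with probability at most $e^{-m-1}\le2^{-m-1}$. Consequently
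\[
\Exp{M_k}\ge\Big(\frac R2\Big)^m-\frac{R^m}{2^{m+1}}=\frac12\Big(\frac R2\Big)^m. \qedhere
\]
\end{proof}

Theorems~\ref{th:main} and~\ref{th:lower} together show that, for fixed $n$ and $\Lambda>1$ and stepsizes \eqref{eq:step}, the worst case of $\Exp{M_k}$ grows as
\[
(\ln k)^{\Theta(\min\{n,\Lambda^2\})}\qquad(k\to\infty).
\]
Since $\Exp{M_k}=\sum_{t<k}\Exp{V(x^t)}$, the power of the logarithm in Theorem~\ref{th:main}$(ii)$ cannot be reduced below $m-1$ either.

\subsection{The dimension}

The constant $C$ must depend on $n$, even when $\Lambda$ is fixed.

\begin{example}
Sample uniformly the halfspaces $\{x:x_1+2x_i\ge0\}$, $2\le i\le n$, and start from $x^0=(-1/4,0,\dots,0)$. Assumption~\ref{as:ball} holds with $\bar x=(1,0,\dots,0)$, $\delta=1/\sqrt5$ and $\Lambda=3$. Let $\alpha\in[1,2]$. When a set is sampled for the first time, it is violated, and the step multiplies $x_1<0$ by $1-\alpha/5$. Afterwards this set remains satisfied, because $x_1$ only increases. All sets not yet sampled are violated, so $V(x^k)\ge1-k/(n-1)$. \qed
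\end{example}

\section{Conclusions}

We have shown that over-relaxation changes what random projections can achieve. If the sets share a ball, stepsizes close to $2$ solve the stochastic intersection problem at the rate $\mathrm{polylog}(k)/k$, for every family of convex sets and every distribution. Smaller stepsizes may never reduce the violation probability below $1/2$. The width of the admissible interval of stepsizes and the power of the logarithm are determined up to absolute constant factors. The constant in our upper bound is exponential in the dimension, so the bound describes the dependence on $k$ rather than practical running times. Whether it can be made polynomial in $n$ for fixed $\Lambda$ remains open.

\begin{thebibliography}{99}

\bibitem{BB} H.~H. Bauschke and J.~M. Borwein, On projection algorithms for solving convex feasibility problems, \emph{SIAM Review} 38 (1996), 367--426.

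\bibitem{BBILS} R.~Behling, Y.~Bello-Cruz, A.~N. Iusem, D.~Liu and L.-R. Santos, A finitely convergent circumcenter method for the convex feasibility problem, arXiv:2308.09849.

\bibitem{CC} G.~Calafiore and M.~C. Campi, Uncertain convex programs: randomized solutions and confidence levels, \emph{Mathematical Programming} 102 (2005), 25--46.

\bibitem{DKM} S.~Dasgupta, A.~T. Kalai and C.~Monteleoni, Analysis of perceptron-based active learning, \emph{Journal of Machine Learning Research} 10 (2009), 281--299.

\bibitem{Gof} J.-L. Goffin, The relaxation method for solving systems of linear inequalities, \emph{Mathematics of Operations Research} 5 (1980), 388--414.

\bibitem{KRZ} V.~I. Kolobov, S.~Reich and R.~Zalas, Finitely convergent deterministic and stochastic iterative methods for solving convex feasibility problems, arXiv:1905.05660.

\bibitem{Mor} J.-J. Moreau, Un cas de convergence des it\'er\'ees d'une contraction d'un espace hilbertien, \emph{C. R. Acad. Sci. Paris S\'er. A} 286 (1978), 143--144.

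\bibitem{MS} T.~S. Motzkin and I.~J. Schoenberg, The relaxation method for linear inequalities, \emph{Canadian Journal of Mathematics} 6 (1954), 393--404.

\bibitem{NRP} I.~Necoara, P.~Richt\'arik and A.~Patrascu, Randomized projection methods for convex feasibility problems: conditioning and convergence rates, arXiv:1801.04873 (section numbers refer to this version); journal version in \emph{SIAM Journal on Optimization} 29 (2019), 2814--2852.

\bibitem{Ned} A.~Nedi\'c, Random projection algorithms for convex set intersection problems, \emph{Proceedings of the 49th IEEE Conference on Decision and Control} (2010), 7655--7660.

\bibitem{Nov} A.~B.~J. Novikoff, On convergence proofs on perceptrons, \emph{Proceedings of the Symposium on the Mathematical Theory of Automata} 12 (1962), 615--622.

\bibitem{Pol} B.~T. Polyak, Random algorithms for solving convex inequalities, \emph{Studies in Computational Mathematics} 8 (2001), 409--422.

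\bibitem{Ran} R.~A. Rankin, The closest packing of spherical caps in $n$ dimensions, \emph{Proceedings of the Glasgow Mathematical Association} 2 (1955), 139--144.

\bibitem{RZ} J.~Renegar and S.~Zhou, A different perspective on the stochastic convex feasibility problem, arXiv:2108.12029.

\end{thebibliography}

\end{document}
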